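# Online Busy Time Scheduling with Bounded Nesting Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online busy time scheduling. Jobs with release times, deadlines and processing times are run without preemption on machines that process up to $g$ jobs at once, and the goal is to minimize the total time for which machines are in use. Without lookahead, no competitive ratio below $g$ is possible in general. Constant ratios are known for uniform jobs and, if $g=\infty$, for agreeable deadlines. Both classes have *depth* one, where the depth of an instance is the length of its longest chain of jobs with strictly nested windows and strictly decreasing processing times. We ask how the competitive ratio grows with the depth.

For instances of depth at most $k\le g$, with $k$ known and no lookahead, we show that the optimal deterministic ratio is
$$2k-\frac{k^2}{g}\pm O\Big(\log\Big(2+\frac{k^2}{g}\Big)\Big),$$
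for rigid as well as flexible jobs. The optimal randomized ratio against an oblivious adversary is $k+O(1)$. For agreeable deadlines and arbitrary processing times, we give a $6$-competitive algorithm for every $g$, and a deterministic lower bound that tends to $17/8$ as $g$ grows.

## 1 Introduction

A rented server costs the same whether it runs one job or as many as it can hold. Busy time scheduling models the resulting problem of grouping jobs so that few server hours are paid for.

An instance is a finite set $J$ of jobs. Job $j$ has a processing time $p_j>0$ and a *window* $[r_j,d_j)$ of length $w_j\ge p_j$. It is *rigid* if $w_j=p_j$, and we speak of *flexible* jobs when this is not required. A schedule runs each job on one machine during an interval $[s_j,s_j+p_j)$ inside its window. There are arbitrarily many machines, and each runs at most $g$ jobs at a time. The *busy time* is the integral over time of the number of machines that run a job.

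The *span* of a family of intervals is the measure of its union, and the *load* is $\ell(J)=\sum_j p_j$. We write $OPT$ for the minimum busy time and $OPT_\infty$ for the minimum when $g=\infty$. Then
$$OPT\ge OPT_\infty\qquad\text{and}\qquad OPT\ge \ell(J)/g .$$
In particular, every schedule costs at most $g\cdot OPT$. An online algorithm learns all parameters of job $j$ at time $r_j$, and it must choose the machine no later than it starts the job. None of our algorithms uses lookahead.

The offline problem is NP-hard for rigid jobs and $g=2$ [16]. Rigid jobs admit $2$-approximations [2, 11] and, for fixed $g$, an approximation scheme [6]. For flexible jobs, Khandekar et al. [8] solved the case $g=\infty$, and Chang et al. [5] obtained a $3$-approximation for all $g$. Flammini et al. [7] gave a greedy $2$-approximation for rigid jobs without nested windows. It processes jobs by release time and therefore works online.

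Shalom et al. [15] proved an online lower bound of $g$ for rigid jobs, and constant ratios when all jobs share a point in time. In terms of the ratio $\mu$ between the largest and smallest processing time, the optimal ratio for rigid jobs is $\Theta(\sqrt{\log\mu})$ [3]. For flexible jobs, Koehler and Khuller [10] gave a $5$-competitive algorithm for $g=\infty$, where the lower bound is $4$ [13]. For finite $g$ they obtained the ratio $O(\log\mu)$, and the ratio $12$ if jobs are revealed $2p_{\max}$ time units early.

Albers and van der Heijden [1] improved the last result to $9$ with lookahead $p_{\max}$. They also gave $2$-competitive algorithms without lookahead for two classes. The first is *uniform* jobs, which have equal processing times, for any $g$. The second is *agreeable* jobs, where $r_i<r_j$ implies $d_i\le d_j$, for $g=\infty$. Liu, Khuller and Tang [12] gave a corrected proof of the matching lower bound and studied randomized algorithms for uniform jobs with $g=\infty$. Călinescu et al. [4] treated uniform jobs on heterogeneous machines.

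### 1.1 Our contributions

The two classes of [1] have a property in common.

**Definition 1.** Job $i$ *encloses* job $j$ if $r_i<r_j$, $d_j<d_i$ and $p_j<p_i$. The *depth* of an instance is the largest number of jobs in a sequence in which each job encloses the next.

Uniform instances and agreeable instances have depth $1$. An instance with $k$ distinct processing times has depth at most $k$. For rigid jobs, depth is the nesting parameter studied for interval graphs by Klavík et al. [9]. Since $\mu$ is unbounded already at depth $1$, bounds in terms of $\mu$ do not tell us whether small depth can replace lookahead. We show that it can, and we determine the cost of each additional level. To our knowledge this question has not been considered before.

Let $\rho(k,g)$ be the infimum of the competitive ratios of deterministic algorithms on instances of depth at most $k$, where $k$ is known. Let $\rho_{\rm rig}(k,g)$ be the same quantity for rigid jobs. Put $\Lambda=\log_2(2+k^2/g)$. All $O(\cdot)$ terms hide absolute constants. For $1\le k\le g$ we prove (Theorems 1 and 4)
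$$2k-\frac{k^2}{g}-O(\Lambda)\ \le\ \rho_{\rm rig}(k,g)\ \le\ \rho(k,g)\ \le\ 2k-\frac{k^2}{g}+O(\Lambda).$$
The error is $O(1)$ for $g\ge k^2$, and it is always $O(\log(k+1))$. Thus the first levels cost about $2$ each, and the marginal cost falls linearly until the ratio reaches $g$ at $k=g$. For rigid jobs and fixed $k$, the ratio tends to exactly $2k$ as $g\to\infty$ (Theorem 2).

Randomization saves up to a factor of two. For $k\le g$, the optimal ratio against an oblivious adversary lies in $[k,k+1]$ for rigid jobs (Theorem 3) and in $[k,k+57]$ for flexible jobs (Theorem 4).

The additive constants for flexible jobs are large, so we treat agreeable deadlines separately. We give a $6$-competitive algorithm for every $g$ (Theorem 6). The best constant we know of in earlier work on this class is the ratio $9$ of [1], which needs lookahead. We also prove a deterministic lower bound that tends to $17/8$ as $g\to\infty$ (Theorem 5). So the ratio $2$, which is attainable for agreeable jobs if they are rigid or uniform or if $g=\infty$, is not attainable for agreeable jobs in general. The exact constant for this class remains open.

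## 2 Rigid jobs

Throughout this section, $1\le k\le g<\infty$.

### 2.1 Deterministic algorithms

We begin with the adversary. Like those of [15, 3], it releases jobs of increasing length until the algorithm opens machines. Our adversary also tunes the growth rate to the capacity that the offline schedule has left. This resembles re-solving policies for stochastic knapsack problems [14].

A *ladder* with base $b$, ratio $q\in(0,1)$ and limits $D\in\mathbb N$ and $T>0$ consists of rigid jobs $j=1,\dots,n$, where $n\le D$. Job $j$ has window
$$[\,b+j\delta,\ b+Tq^{D-j}\,).$$
Here $\delta>0$ satisfies $D\delta<Tq^{D-1}$, so all jobs of the ladder overlap. The adversary may choose $n$ while it observes the algorithm.

With $x=Tq^{D-n}$, the *extent* of the ladder is $[b,b+x)$. For an integer $X\ge1$, *step $X$* is $[b+xq^X,\,b+xq^{X-1})$. At most $X$ jobs of the ladder have their deadline after the beginning of step $X$. If $X<n$, the last $X$ jobs run throughout that step and the others have finished. The step number of a uniformly random point of the extent is geometric, with $\Pr[X>m]=q^m$.

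**Lemma 1.** Suppose that a set of at most $g$ *outer* jobs was started before the ladder, and let $D=g+(g^2+1)(g+1)$. The adversary can stop at some $n>g$ such that jobs $n-1$ and $n$ are on two different machines, neither of which holds an outer job.

*Proof.* The machines of the outer jobs accept at most $g^2$ jobs of the ladder. Split the indices $g+1,\dots,D$ into $g^2+1$ blocks of $g+1$ consecutive indices. Some block avoids these machines. Its jobs do not fit on one machine, so two consecutive ones are on different machines. ∎

Fix an integer $L\ge2$. Put $\gamma=e^{1-L}<1/2$ and $a_i=k+2L+1-i$. The adversary works in intervals called *cells*, which have levels $1,\dots,k+1$. The only cell of level $1$ is $[0,1)$.

A job of level less than $i$ will either run throughout a given cell of level $i$ or be disjoint from it. Jobs of the first kind are the *outer jobs* of the cell. The *capacity* $c$ of the cell is $g$ minus their number. We maintain
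$$c\ge k+1-i. \tag{1}$$
In a cell $I$ of level $i\le k$, let $\theta=\min\{1,a_i/c\}$.

- If $\theta<1$, set $q=1-\theta$ and call the steps $X\le L/\theta$ *good*.
- If $\theta=1$, set $q=\gamma$ and call only step $1$ good.

The adversary fills $I$ from left to right with ladders of ratio $q$ and $T=\gamma|I|$, each stopped as in Lemma 1. Their jobs have level $i$. Each ladder is based at the end of the previous extent, and the filling ends when at most $\gamma|I|$ time remains. The good steps of a ladder are the cells of level $i+1$. They are treated in chronological order before the next ladder begins. Nothing is released in cells of level $k+1$.

Every extent has length at least $Tq^D$, so the instance is finite. A good step has $X\le g<n$, because $L/\theta=Lc/a_i\le g$ when $\theta<1$. Its capacity is therefore $c-X$. If $\theta<1$, then $c-X\ge(a_i-L)/\theta\ge k-i$. If $\theta=1$, then $c-X=c-1\ge k-i$. This proves (1). No job encloses another job of the same level, so the depth is at most $k$.

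Let $t$ be uniform in $[0,1)$, drawn after the instance has been built. Let $A_i$ be the event that $t$ lies in a cell of level $i$.

**Lemma 2.** We have $\Pr[A_{i+1}]\ge1-2i\gamma$ for $i\le k$, and $OPT\le1+2k\gamma$.

*Proof.* Ladders cover all but a $\gamma$-fraction of a cell. The steps that are not good cover at most a $\gamma$-fraction of an extent. This is clear for $\theta=1$, and otherwise $q^{\lfloor L/\theta\rfloor}\le e^{-\theta(L/\theta-1)}\le\gamma$. The first claim follows.

Extend each job to the left, up to the base of its ladder. The extended intervals are distinct, and any two are nested or disjoint. Put a job whose extended interval is properly contained in exactly $u$ others on machine $\lfloor u/g\rfloor+1$. If $N(t)$ extended intervals contain $t$, their values of $u$ are $0,\dots,N(t)-1$. So this schedule is feasible and costs at most $\mathbb E\lceil N(t)/g\rceil$.

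By (1), $N(t)\le g$ unless $t$ lies in a step that is not good. If this is step $X$ of a ladder in a cell of capacity $c$, then $N(t)\le g-c+X$. In that case $\lceil N(t)/g\rceil-1$ is at most the number of integers $m\ge0$ with $X>c+mg$.

We have $q^g\le q^c\le\gamma$, using $q^c\le e^{-a_i}$ when $\theta<1$. Averaged over an extent, the number of such $m$ is therefore $q^c/(1-q^g)\le2\gamma$. Summing over the $k$ levels gives the second claim. ∎

**Theorem 1.** For $1\le k\le g$ and every integer $L\ge2$,
$$\rho_{\rm rig}(k,g)\ \ge\ 2k-\frac{(k+2L)\,(k+2\ln(k+1))}{g}-8k^2e^{1-L}.$$
In particular, $\rho_{\rm rig}(k,g)\ge2k-k^2/g-O(\Lambda)$.

*Proof.* For $i\le k$, let $\Theta_i$ be the value of $\theta$ in the level-$i$ cell containing $t$, and let $\Theta_i=0$ if there is no such cell.

Suppose $t$ lies in a good step $X$ of a level-$i$ ladder. By Lemma 1, this ladder keeps $\min\{X,2\}$ machines busy at time $t$, and they differ from the machines counted at lower levels. Step $1$ covers a fraction $1-q\le\theta$ of an extent. Hence
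$$ALG\ \ge\ \sum_{i=1}^k\big(2\Pr[A_{i+1}]-\mathbb E\,\Theta_i\big)\ \ge\ 2k-4k^2\gamma-\sum_{i=1}^k\mathbb E\,\Theta_i. \tag{2}$$

We claim that $\mathbb E\,\Theta_{i+1}\le(1+2/a_{i+1}^2)\,\mathbb E\,\Theta_i$ for $i<k$. Condition on a cell of level $i$. If its $\theta$ equals $1$, the claim is immediate.

Otherwise, condition further on $t$ lying in a ladder, since $\Theta_{i+1}=0$ elsewhere. Then $X$ has mean $1/\theta$ and variance at most $1/\theta^2$. So $Y=(\theta X-1)/a_{i+1}$ satisfies $\mathbb EY=0$ and $\mathbb EY^2\le1/a_{i+1}^2$. On a good step we have $Y\le1/2$ and $c-X=a_{i+1}(1-Y)/\theta$. This gives
$$\Theta_{i+1}\le\frac{\theta}{1-Y}\le\theta\,(1+Y+2Y^2).$$
On all other steps $\Theta_{i+1}=0$, and the right-hand side is positive. Taking expectations proves the claim.

With $f(a)=a/(a-2)$ we have $1+2/a^2\le f(a)/f(a+1)$ for $a>2$. The resulting product telescopes, so $\mathbb E\,\Theta_i\le\Theta_1\big(1+2/(a_i-2)\big)$. Since $a_i-2\ge k+3-i$ and $\Theta_1\le(k+2L)/g$,
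$$\sum_{i=1}^k\mathbb E\,\Theta_i\le\frac{k+2L}{g}\,\big(k+2\ln(k+1)\big).$$
The right-hand side of (2) is at most $2k$. Dividing it by $1+2k\gamma\ge OPT$ therefore loses at most $4k^2\gamma$, which proves the first bound.

For the second bound take $L=\lceil2\ln(k+1)\rceil$. The bound becomes $2k-k^2/g-O\big(1+\frac kg\ln(1+k)\big)$. By concavity, $\frac kg\ln(1+k)\le\ln(1+k^2/g)$. ∎

We now turn to the algorithm. Call a sequence of intervals $I_j=[r_j,h_j)$ *monotone* if both endpoints are non-decreasing in $j$. The algorithm splits the jobs into $k$ monotone sequences and cuts each into consecutive blocks, one block per machine.

Let $o_j=|I_j\cap I_{j-1}|$, with $o_1=0$. By monotonicity, $I_j$ adds $|I_j|-o_j$ to the span of its predecessors. Thus the total span of the blocks equals the span of the sequence plus the sum of $o_j$ over all $j$ that begin a block. The following procedure pays for these overlaps from an account.

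> **Algorithm 1: CUT$(\theta)$**, for $\theta\in[0,1]$
>
> Set $B\leftarrow0$. When $I_j$ arrives:
> 1. Add $(1-2\theta)(|I_j|-o_j)+(\theta^2+2/g)\,|I_j|$ to $B$.
> 2. If $B\ge o_j$, subtract $o_j$ from $B$ and open a new machine.
> 3. Put $I_j$ on the most recently opened machine.

**Lemma 3.** On a monotone sequence with span $S$ and total length $V$, CUT$(\theta)$ never puts more than $g$ intervals with a common point on one machine. Its machines have total span at most $2(1-\theta)S+(\theta^2+2/g)V$.

*Proof.* Each deposit is at least $(1-\theta)^2(|I_j|-o_j)\ge0$, so $B$ is never negative. The overlaps at the cuts therefore sum to at most the total deposit, which is $(1-2\theta)S+(\theta^2+2/g)V$. Adding $S$ gives the cost bound.

Suppose that $g+1$ intervals on one machine share a point. By monotonicity we may take them to be consecutive, and we renumber them $0,\dots,g$. Put
$$x_j=h_j-h_0,\qquad y_j=h_0-r_j,\qquad S_j=x_0+\dots+x_j,\qquad\lambda=\theta^2+2/g,$$
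and $S_{-1}=0$. The $y_j$ are positive and non-increasing. For $j\ge1$ we have $|I_j|=x_j+y_j$ and $o_j=x_{j-1}+y_j$.

None of the intervals $1,\dots,g$ opened a machine. So $o_j$ exceeds the sum of the deposits of intervals $1,\dots,j$, which gives
$$x_{j-1}+y_j>(1-2\theta)x_j+\lambda S_j+\lambda j\,y_j .$$
For $g/2\le j\le g$ we have $\lambda j\ge1$, and hence
$$x_{j-1}>(1-2\theta)x_j+\lambda S_j. \tag{3}$$
The right-hand side is non-negative, so $S_{j-1}>0$.

Let $q=1-\theta$ and $z_j=S_{j-1}/S_j\in[0,1]$. Substituting $x_j=S_j-S_{j-1}$ and $x_{j-1}=S_{j-1}-S_{j-2}$ in (3) and dividing by $S_j$ gives
$$z_j(2q-z_{j-1})>q^2+2/g .$$
Since $z_j(2q-z_j)\le q^2$, we obtain $z_j(z_j-z_{j-1})>2/g$, and thus $z_j-z_{j-1}>2/g$. This holds for more than $g/2$ consecutive values of $j$, which is impossible for numbers in $[0,1]$. ∎

The next algorithm forms the monotone sequences. Its parameter $\varepsilon$ is $0$ for rigid jobs and will be positive in Section 3.

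> **Algorithm 2: LEVELS$(\theta,\varepsilon)$**
>
> Keep a horizon $H_i$, initially $-\infty$, and a separate copy of CUT$(\theta)$ for each level $i=1,2,\dots$ Handle the jobs at their release times, breaking ties by non-decreasing deadline. For job $j$:
> 1. Find the smallest $i$ with $H_i\le r_j+(1+\varepsilon)w_j$.
> 2. Set $H_i\leftarrow\max\{H_i,d_j\}$ and $I_j\leftarrow[r_j,H_i)$.
> 3. Pass $I_j$ to the copy of level $i$, and start $j$ at once on the machine it returns.

Let $W_i$ be the union of the windows of the jobs at level $i$.

**Lemma 4.** Suppose that $w_j\le(1+\varepsilon)p_j$ for all jobs.

(a) Every job $j$ at level $i+1$ is enclosed by a job $j'$ at level $i$ with $w_{j'}>(1+\varepsilon)w_j$. Hence an instance of depth at most $k$ uses at most $k$ levels.

(b) The intervals $I_j$ of level $i$ form a monotone sequence with union $W_i$. Each $I_j$ contains the window of $j$ and has length at most $(1+\varepsilon)^2p_j$.

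*Proof.* (a) When $j$ was handled, $H_i$ was the deadline of an earlier job $j'$ at level $i$, and $d_{j'}>r_j+(1+\varepsilon)w_j\ge d_j$. The tie-breaking rule gives $r_{j'}<r_j$. Thus $w_{j'}>(1+\varepsilon)w_j$, and $p_{j'}\ge w_{j'}/(1+\varepsilon)>p_j$.

(b) The horizon never decreases. The interval $I_j$ lies in the window of the job whose deadline is the current horizon. Finally, $|I_j|\le(1+\varepsilon)w_j$ by the choice of $i$. ∎

**Theorem 2.** For $1\le k\le g$, we have $\rho_{\rm rig}(k,g)\le\min\{2k,\ 2k-k^2/g+2\}$. For fixed $k$, $\rho_{\rm rig}(k,g)\to2k$ as $g\to\infty$.

*Proof.* For rigid jobs and $\varepsilon=0$, the interval $I_j$ is the window of $j$, and $|W_i|\le OPT$. By Lemmas 3 and 4, LEVELS$(k/g,0)$ is feasible and costs at most
$$2\Big(1-\frac kg\Big)k\cdot OPT+\Big(\frac{k^2}{g^2}+\frac2g\Big)\ell(J)\ \le\ \Big(2k-\frac{k^2}{g}+2\Big)OPT .$$

For the bound $2k$, cut each level into blocks of $g$ jobs instead, in the spirit of [7]. Suppose $N\ge1$ jobs run at some time. Within each level the running jobs are consecutive, so they occupy at most $\lceil N/g\rceil+1\le2\lceil N/g\rceil$ machines. Every schedule needs $\lceil N/g\rceil$ machines at that time.

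The limit follows from Theorem 1 by letting first $g$ and then $L$ tend to infinity. ∎

### 2.2 Randomized algorithms

The deterministic adversary stops a ladder just after a cut, and a randomized algorithm can hide its cuts. The procedure RANDOMCUT draws $\sigma$ uniformly from $\{0,\dots,g-1\}$. It opens a machine for $I_j$ if $j=1$ or $j\equiv\sigma\pmod g$. Every machine receives at most $g$ intervals, and each $o_j$ is paid with probability $1/g$. In the notation of Lemma 3, the expected cost is at most
$$S+V/g. \tag{4}$$

**Theorem 3.** For rigid jobs of depth at most $k\le g$, the optimal randomized competitive ratio against an oblivious adversary lies in $[k,k+1]$.

*Proof.* The upper bound follows from Lemma 4 and (4), using RANDOMCUT in LEVELS with $\varepsilon=0$.

For the lower bound, build cells as in Section 2.1, but use the rule for $\theta=1$ in every cell. Let $D$ be large. Stop each ladder at an independent random $n\in\{2,\dots,D\}$, chosen with probability proportional to $q^n$. This distribution does not depend on the algorithm. Invariant (1) and Lemma 2 hold for every outcome.

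Fix a deterministic algorithm. Call a ladder *shared* if its last job is placed on the machine of an outer job. Condition on everything that happens before a ladder begins. The machine that its $j$-th job would receive is then determined, and at most $g^2$ values of $n$ make the ladder shared.

The extent has length proportional to $q^{-n}$, so all $D-1$ values of $n$ contribute equally to its expected length. Shared outcomes therefore contribute at most a fraction $g^2/(D-1)$. The extents of one level are disjoint subsets of $[0,1)$. Hence the shared extents of that level have expected total length at most $g^2/(D-1)$.

If $t$ lies in a cell of level $k+1$ and in no shared extent, then $k$ machines are busy at $t$. Thus
$$\mathbb E[ALG]\ge k\Big(1-2k\gamma-\frac{kg^2}{D-1}\Big),\qquad OPT\le1+2k\gamma .$$
Let $\gamma\to0$ and $D\to\infty$, and apply Yao's principle. ∎

Taking $k=g$ shows that for every depth bound of at least $g$, the optimal ratio is exactly $g$, with or without randomization.

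## 3 Flexible jobs

### 3.1 Bounded depth

Fixing start times with an algorithm for $g=\infty$, as in [10, 1], can create new nestings. It also loses a constant factor in the span, which would multiply $k$. We therefore use this approach only for jobs with enough slack.

Fix $\varepsilon\in(0,1]$. A job is *tight* if $w_j\le(1+\varepsilon)p_j$, and *loose* otherwise. The two kinds use separate machines, and tight jobs are scheduled by LEVELS$(\theta,\varepsilon)$. Their windows may reach into periods in which the optimal schedule is idle. The next lemma shows that this costs only an additive constant over all levels together.

**Lemma 5.** On the tight jobs of an instance of depth at most $k$, we have $\sum_i|W_i|\le(k+8)\,OPT$.

*Proof.* Let $U$ be the set of times at which an optimal schedule runs a job. Then $\sum_i|W_i\cap U|\le k|U|\le k\cdot OPT$.

Put $\beta=1+\varepsilon$. A tight job has *scale* $s\in\mathbb Z$ if $\beta^s<w_j\le\beta^{s+1}$. Let $V_s$ be the union of the windows of scale $s$. By Lemma 4(a), a point of $W_i$ lies in windows of $i$ different scales. Hence
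$$\sum_i|W_i\setminus U|\le\sum_s|V_s\setminus U|.$$

Consider a job of scale $s$ that the optimal schedule runs within a connected component $C$ of $U$. Then $\beta^s<w_j\le\beta|C|$. Its window extends beyond $C$ by at most $w_j-p_j\le\varepsilon w_j/\beta\le\varepsilon\beta^s$ on either side. So $C$ contributes at most
$$\sum_{s:\ \beta^s<\beta|C|}2\varepsilon\beta^s\ \le\ 2\beta^2|C|\ \le\ 8|C|$$
to the last sum. Summing over the components proves the lemma. ∎

For loose jobs we turn slack into advance notice. We use the following result of Koehler and Khuller [10]: for $g=\infty$ and arbitrary flexible jobs, the deterministic online algorithm DOUBLER produces a schedule of span at most $5\,OPT_\infty$. Let $m=1+\lceil\log_2(1+1/\varepsilon)\rceil$.

> **Algorithm 3: LOOSE$(\varepsilon)$**
> 1. Simulate DOUBLER on the loose jobs, with deadlines $d_j-\varepsilon p_j$.
> 2. When it starts $j$ at time $s'_j$, fix the true start time $s_j=s'_j+\varepsilon p_j$.
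> 3. At that moment, assign $j$ to pool $\lceil\log_2p_j\rceil\bmod m$. Use the first machine of this pool on which $[s_j,s_j+p_j)$ fits with the jobs assigned so far.

**Lemma 6.** LOOSE$(\varepsilon)$ costs at most $(20m+5)\,OPT$.

*Proof.* Moving each job by at most $\varepsilon p_j$ in a common direction increases the span by a factor of at most $1+\varepsilon$. Indeed, each component $C$ of the union grows by at most $\varepsilon|C|$.

Moving loose jobs to the left in this way suffices to meet the reduced deadlines while respecting the release times. Step 2 then moves them to the right. So the true execution intervals have span at most $5(1+\varepsilon)^2OPT_\infty\le20\,OPT$. The first machines of the $m$ pools together cost at most $20m\cdot OPT$.

For the other machines we adapt the first-fit analysis of [7]. Suppose $j$ is put on machine $i+1$ of its pool. At some time during its execution, machine $i$ runs $g$ jobs that were assigned before $j$.

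Each such job $j'$ has $p_{j'}>p_j/2$. Otherwise, since the two jobs are in the same pool, $p_j>2^{m-1}p_{j'}\ge(1+1/\varepsilon)p_{j'}$. As they overlap, this gives
$$s'_j=s_j-\varepsilon p_j<s_{j'}+p_{j'}-(1+\varepsilon)p_{j'}=s'_{j'},$$
so $j$ would have been assigned first.

Now extend every job $j'$ on machine $i$ by $2p_{j'}$ on both sides. Each time at which machine $i+1$ is busy is covered by at least $g$ extended jobs. Its busy time is therefore at most $5/g$ times the load of machine $i$. Summing over machines and pools gives $5\ell(J)/g\le5\,OPT$. ∎

**Theorem 4.** For flexible jobs and $1\le k\le g$,
$$\rho(k,g)\le2k-\frac{k^2}{g}+20\Lambda+72 .$$
Consequently $\rho(k,g)=2k-k^2/g\pm O(\Lambda)$. The optimal randomized ratio against an oblivious adversary lies in $[k,k+57]$.

*Proof.* By Lemmas 3–6, the combined algorithm is feasible and has ratio at most
$$2(1-\theta)(k+8)+(\theta^2g+2)(1+\varepsilon)^2+20m+5. \tag{5}$$
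Take $\theta=k/g$ and $\varepsilon=\min\{1,g/k^2\}$. Then $\theta^2g(1+\varepsilon)^2\le k^2/g+3$ and $m\le2+\Lambda$. So (5) is at most $2k-k^2/g+20\Lambda+72$.

For the randomized bound take $\varepsilon=1$, so that $m=2$, and use RANDOMCUT. By (4), the ratio is at most $(k+8)+4+45$. The lower bounds are Theorems 1 and 3. ∎

The randomized algorithm does not need to know $k$. Neither does the deterministic algorithm with $\theta=0$ and $\varepsilon=1$, which is $(2k+69)$-competitive by (5).

### 3.2 Agreeable setting

We first show that flexibility and bounded parallelism together push the ratio above $2$. The second stage of the adversary is a stream of unit jobs as in [1, 12].

**Theorem 5.** For every $\xi>0$ and all sufficiently large finite $g$, no deterministic online algorithm is $(17/8-\xi)$-competitive on agreeable instances.

*Proof.* Fix a small $\eta\in(0,1/8)$, and let $g$ be large in terms of $\eta$.

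*Stage 1.* Release a ladder with base $0$ and ratio $1-\eta$, stopped as in Lemma 1. Choose the time unit so that its last deadline is $1$. For small enough $\delta$, all its jobs are released before time $\eta$. The algorithm has a busy machine throughout $[\eta,1)$ and a second one throughout $[\eta,1-\eta)$. All later jobs have deadline $4$, so the instance is agreeable.

*Stage 2.* Release a unit job at time $\eta$. Whenever the algorithm starts the newest unit job at a time $t<3/4$, release another at $t+\eta$. In total $m\le1/\eta$ jobs are released. The last has release time $r<3/4+\eta$ and start time $s\ge3/4$. The algorithm is busy throughout $[\eta,1+r-\eta)$.

Offline, we put the last $g-m$ ladder jobs on one machine and the others on separate machines. For large $g$, the separate machines cost at most $(1-\eta)^{g-m}/\eta\le\eta$.

If $s>2$, the adversary stops. Then $ALG\ge3+r-4\eta$. Running the unit jobs at their release times gives $OPT\le1+r+\eta$. As $\eta\to0$, this ratio is at least $15/7-o(1)$, and $15/7>17/8$.

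*Stage 3.* If $s\le2$, the algorithm finishes all these jobs by time $3$ and pays at least $(1-2\eta)+(7/4-\eta)$ for them. Let $u=m+1$ and assume $g\ge5u$. At time $3$, release one rigid unit job and $4u$ jobs of length $1/2$.

- If the algorithm starts at least $3u$ short jobs at time $3$, release $g-3u$ rigid jobs with window $[13/4,4)$.
- Otherwise more than $u$ short jobs will be running at time $7/2$. Release $g-u$ rigid jobs with window $[7/2,4)$.

In both cases more than $g$ jobs run simultaneously, so the jobs of Stage 3 use two machines. One of these holds the rigid unit job, and every job of Stage 3 has length at least $1/2$. Hence the algorithm pays at least $3/2$ in $[3,4)$, and $ALG\ge17/4-3\eta$.

Offline, one machine runs all jobs of Stages 2 and 3 in $[3,4)$. The unit jobs take $u$ slots. In the first case the short jobs run in two rounds of $2u$. In the second case they all run in $[3,7/2)$. Thus $OPT\le2+\eta$, and letting $\eta\to0$ proves the theorem. ∎

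For the upper bound, order the jobs by release time and break ties by deadline. The deadlines are then non-decreasing. We divide the jobs into *phases*. If the first job not yet in a phase has deadline $\tau$, the next phase consists of all remaining jobs released before $\tau$. Every job of this phase satisfies $r_j<\tau\le d_j$.

Each phase uses its own machines. To describe a phase $G$, shift time so that $\tau=0$. To *pack* a list means to give its first $g$ jobs to one machine, the next $g$ to another, and so on.

> **Algorithm 4: BOUNDEDAGREEABLE**, for one phase $G$
> 1. Wait until the first time $-x$ at which a job of $G$ reaches its latest start time $d_j-p_j$. Set $H\leftarrow0$.
> 2. Handle the jobs in order, job $j$ at time $-a_j$, where $a_j=\min\{x,-r_j\}$.
>    - If $p_j\le a_j$, then $j$ is *early* and will run in $[-p_j,0)$.
>    - Otherwise, if $p_j\le H$, then $j$ is *late* and will run in $[0,p_j)$.
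>    - Otherwise $j$ is *crossing*. Start it now, set $H\leftarrow\max\{H,p_j-a_j\}$, and let $h_j=H$.
> 3. Pack the early jobs in order of start time.
> 4. Pack a second list: the crossing jobs in the order handled, followed by the late jobs by non-increasing length.

The first job of the phase has deadline $0$, so $x>0$. Every job satisfies $r_j\le-a_j\le d_j-p_j$. Hence early and crossing jobs run within their windows. When a late job is handled, $H$ is the completion time of a job that precedes it in the order, so $p_j\le H\le d_j$. Both lists can be packed online, because all jobs of $G$ are known before time $0$.

**Lemma 7.** The phase costs at most $2\,OPT_\infty(G)+2\ell(G)/g$.

*Proof.* Let $H$ denote the final horizon. All jobs run within $[-x,H)$. Regard a crossing job as present throughout $[-a_j,h_j)$. This interval contains its execution and has length at most $2p_j$, since $a_j<p_j$ and $h_j<p_j$. Other jobs are present while they run. If $N(t)$ jobs are present at time $t$, then $\int N(t)\,dt\le2\ell(G)$.

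For $t<0$, the present jobs form a prefix of each of the two lists. For $t\ge0$, they are a suffix of the crossing jobs together with a prefix of the late jobs. They are therefore consecutive in the second list. In both cases at most $2+N(t)/g$ machines are busy. So the cost is at most $2(x+H)+2\ell(G)/g$.

It remains to show that $x+H\le OPT_\infty(G)$. Some job $f$ has $d_f-p_f=-x$ and $d_f\ge0$. In any schedule it runs for at least $x$ time units before $0$, which settles the case $H=0$.

Otherwise $H=p_j-a_j$ for a crossing job $j$. If $a_j=x$, then $x+H=p_j\le OPT_\infty(G)$. If $a_j=-r_j$, then in any schedule $j$ runs for at least $H$ time units after $0$, and this adds to the contribution of $f$. ∎

**Theorem 6.** For agreeable jobs with arbitrary processing times and every $g$, BOUNDEDAGREEABLE is $6$-competitive without lookahead.

*Proof.* Let $G_1,G_2,\dots$ be the phases and $\tau_1<\tau_2<\dots$ their defining deadlines. The jobs of $G_i$ precede the first job of $G_{i+1}$, so their deadlines are at most $\tau_{i+1}$. The jobs of $G_{i+2}$ are released at or after $\tau_{i+1}$.

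Hence different odd phases have disjoint windows, and so do different even phases. It follows that $\sum_iOPT_\infty(G_i)\le2\,OPT_\infty(J)$. By Lemma 7,
$$ALG\le4\,OPT_\infty(J)+2\ell(J)/g\le6\,OPT. \qquad∎$$
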